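# Oversmoothing from the Perspective of Color Refinement and the Sheaf Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resistance of a sheaf convolutional network to oversmoothing is usually attributed to the global sections of its sheaf. We study how far this explanation extends to infinitely wide ReLU networks, and find that it is too optimistic about features and too pessimistic about the neural tangent kernel. However many sections a sheaf has, the features at depth $L$ either vanish or have numerical rank at most $1+(9\pi^2/2+o(1))/L^2$, and this constant is sharp. Yet when no coordinate of the signal vanishes, the number of tangent kernel eigenvalues that escape exponential decay equals the number of colors in a color refinement started from the sections. This number depends on the bases of the stalks. On every connected graph, arbitrarily small rotations of the stalks of the constant sheaf $\mathbb R^2$ lower the condition number of the kernel from exponential in $L$ to $\Theta(L)$. No nontrivial sheaf diffusion that keeps every coordinate from vanishing achieves a smaller order.

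## 1 Introduction

Graph convolutional networks (GCNs) degrade with depth. Their features approach a low-dimensional subspace (Oono & Suzuki, 2020), and their neural tangent kernel (Jacot et al., 2018; Du et al., 2019) approaches a rank-one matrix exponentially fast, which obstructs training (Huang et al., 2022). Sheaf convolutional networks (Hansen & Gebhart, 2020) offer a remedy. Diffusion on a cellular sheaf converges to the space $H^0$ of global sections, which can separate classes that constant functions cannot (Bodnar et al., 2022).

Gebhart (2022) introduced a tangent kernel for these networks. Reasoning from its linearization, he described the deep kernel through the projection of the input onto $H^0$. He also observed that the ReLU masks must play a role, and asked which sheaves are best for a given graph. Later accounts refine the harmonic picture using index theory (Dong et al., 2026) and quiver representations (Dönmez et al., 2026), while Bourgerie et al. (2026) identify ReLU truncation as an obstacle to depth. Other known remedies for wide networks rely on skip connections (Sabanayagam et al., 2023) or on a chaotic initialization (Epping et al., 2024).

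In this paper, we analyze the ReLU network without linearizing it and without restricting the dimension of $H^0$. We first prove a sharp limit on what a sheaf can do for the features. We then show that sheaves with several sections have a regime that connected GCNs lack. The sections collapse onto one another polynomially slowly, and the ReLU masks spread this slow motion to a much larger space, which color refinement computes. With two sections we obtain the limit of the kernel's spectrum exactly. This yields, on every connected graph, a sheaf whose conditioning has optimal order in the depth.

### 1.1 Notation

The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$. We write $\succeq$ for the positive semidefinite order and $\odot$ for the element-wise product. Inequalities between vectors are element-wise. For a set $A$ of coordinates, $1_A$ is its indicator, $I_A=\operatorname{diag}(1_A)$ and $u_A=I_Au$. The positive constants $c,C,p$ may change from line to line. They may depend on the sheaf and the input, but never on the depth.

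## 2 Sheaf Neural Networks

### 2.1 Cellular Sheaves

A cellular sheaf $\mathcal F$ on a graph $G=(V,E)$ consists of a vector space, or *stalk*, for each vertex and edge, and a linear map $\mathcal F_{v\trianglelefteq e}$ for each incidence. We take the $N_V$ vertex stalks to be $\mathbb R^k$, so a signal has $N=kN_V$ *coordinates*. A signal $x$ is a *section* if $\mathcal F_{u\trianglelefteq e}x_u=\mathcal F_{v\trianglelefteq e}x_v$ on every edge $e=uv$. The sections form the kernel $H^0$ of the sheaf Laplacian $\Delta_{\mathcal F}$ (Hansen & Ghrist, 2019), the symmetric matrix with
$$x^\top\Delta_{\mathcal F}x=\sum_{e=uv}\|\mathcal F_{u\trianglelefteq e}x_u-\mathcal F_{v\trianglelefteq e}x_v\|^2 .$$
We write $h=\dim H^0$, let $\Pi$ be the orthogonal projection onto $H^0$, and set $\Pi^\perp=I-\Pi$.

### 2.2 Diffusion and Sheaf Convolutional Networks

A *diffusion operator* is a symmetric matrix $D$ with spectrum in $(-1,1]$ whose fixed space is $H^0$. Thus $\lambda_0=\|D\Pi^\perp\|<1$. The basic example is $D=I-\alpha\Delta_{\mathcal F}$ with $0<\alpha<1/\|\Delta_{\mathcal F}\|$, and our constructions use this operator. Normalized Laplacians are covered by rescaling the stalks, provided that $-1$ is not an eigenvalue of $D$.

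Given an input $X\in\mathbb R^{N\times d}$, we consider the network with pre-activations
$$F_1=DXW_1,\qquad F_{l+1}=\sqrt{2/d_l}\;D\,\sigma(F_l)\,W_{l+1}.\tag{1}$$
Here $\sigma$ is the element-wise ReLU, $d_l$ is the width of layer $l$, and the weights are independent standard Gaussians. This is the architecture of Gebhart (2022), with the stalk weights fixed to the identity and the usual ReLU scaling.

## 3 Neural Tangent Kernels

As the hidden widths tend to infinity, the covariance $\Sigma_l$ and tangent kernel $\Theta_l$ of one channel of $F_l$ satisfy $\Sigma_1=\Theta_1=DXX^\top D$ and
$$\Sigma_{l+1}=DH_lD,\qquad \Theta_{l+1}=\Sigma_{l+1}+D(\Theta_l\odot\dot H_l)D,\tag{2}$$
where $H_l=2\,\mathbb E[\sigma(z)\sigma(z)^\top]$ and $\dot H_l=2\,\mathbb E[\dot\sigma(z)\dot\sigma(z)^\top]$ for $z\sim\mathcal N(0,\Sigma_l)$ (Du et al., 2019; Sabanayagam et al., 2023, Theorem 1). The closed form in Gebhart (2022) has element-wise powers of $DD^\top$ where (2) has repeated conjugation by $D$, and the two differ in general. We use (2), which is the limiting Gram matrix of the gradients of the outputs.

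We assume throughout that $\Sigma_l\succ0$ for some $l$, which forces $D$ to be invertible. For invertible $D$, it suffices that the rows of $DX$ be nonzero and pairwise nonparallel, since ReLU ridge functions with different kinks are linearly independent.

### 3.1 A Limit on What Sheaves Preserve

We measure feature collapse by the *numerical rank* $\operatorname{tr}\Sigma_L/\mu_1(\Sigma_L)$, following Zhang et al. (2025). For a linear network with $X=I$ and $h\ge1$, it converges to $h$. The ReLU network keeps at most one section.

**Proposition 3.1.** *For every sheaf, there is a section $\rho\ge0$ such that $\Sigma_L\to\rho\rho^\top$.*

1. *If the sheaf has no nonzero nonnegative section, then $\operatorname{tr}\Sigma_L$ decays exponentially.*
2. *Otherwise $\rho\neq0$ and*
$$\frac{\operatorname{tr}\Sigma_L}{\mu_1(\Sigma_L)}\le1+\frac{9\pi^2/2+o(1)}{L^2}.$$
3. *The constant is sharp. For the constant sheaf $\mathbb R^k$ on a connected graph, with $k\ge2$ and $X=I$, the numerical rank is $1+(1-1/k)(9\pi^2/2+o(1))/L^2$.*

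All proofs are in the appendix.

We call the network *persistent* if $\rho>0$, that is, if no coordinate has vanishing variance. By part 2, this holds whenever $H^0$ is spanned by a positive vector, as for a GCN on a connected graph. More generally, let $t$ be any positive unit section. Then $t^\top\Sigma_lt/\operatorname{tr}\Sigma_l$ is nondecreasing (Appendix B), so every input close enough to a nonzero matrix $tx^\top$ gives a persistent network.

### 3.2 The Spectrum of the Deep Sheaf Neural Tangent Kernel

The tangent kernel retains much more than the features do.

**Definition.** Let $\mathcal R_0$ be the smallest subspace that contains $H^0$ and is closed under $\sigma$. Let $\mathcal K=\sum_{n\ge0}D^n\mathcal R_0$. Let $\mathcal R$ be the smallest subspace that contains $H^0$ and is closed under both $\sigma$ and $D$. Thus
$$H^0\subseteq\mathcal R_0\subseteq\mathcal K\subseteq\mathcal R .$$
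We write $\kappa=\dim\mathcal K$ and $m=\dim\mathcal R$.

When $\rho>0$, these spaces are easy to compute. A subspace $U\ni\rho$ partitions the coordinates: put $i$ and $j$ in one class if $u_i/\rho_i=u_j/\rho_j$ for all $u\in U$. The span of the vectors $\rho_A$, over classes $A$, contains $U$ and is closed under $\sigma$. It is the smallest such space. Indeed, a generic $u\in U$ has different ratios on different classes, and the vectors $\sigma(u-x\rho)$, $x\in\mathbb R$, then span every $\rho_A$.

Hence $m$ is the final number of colors in the following weighted color refinement. Start by giving $i$ and $j$ the same color when $s_i/\rho_i=s_j/\rho_j$ for all sections $s$. Then repeatedly split colors according to the values $\sum_{j\in A}D_{ij}\rho_j/\rho_i$, where $A$ ranges over the current color classes.

**Proposition 3.2.** *Suppose the network is persistent, and let $\lambda<1$ be the norm of $D$ on $\mathcal R^\perp$. For all large $L$,*
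$$cL\le\mu_1(\Theta_L)\le CL,\qquad \mu_{h+1}(\Theta_L)\le C,$$
$$\mu_m(\Theta_L)\ge L^{-p},\qquad L^{-p}\lambda^L\le\mu_{m+1}(\Theta_L)\le CL\lambda^L,$$
*where statements about indices above $N$ are omitted.*

In particular, the condition number of $\Theta_L$ is polynomial in $L$ if refinement gives every coordinate its own color, and exponential otherwise. The first line is a lower bound for the whole class: every persistent network with $D\ne I$ has condition number at least $cL$.

With two sections, we can say exactly when this lower bound is attained. Rescale $X$ so that $\|\rho\|=1$, let $\psi$ be a unit section orthogonal to $\rho$, and set
$$\varphi_i=\frac{\psi_i}{\rho_i},\qquad \beta=-\sum_{i,j}\rho_i^2\rho_j^2\varphi_i\varphi_j|\varphi_i-\varphi_j|^3,\qquad B_{ij}=\frac6\beta|\varphi_i-\varphi_j| .$$

**Proposition 3.3.** *Suppose the network is persistent and $h=2$. Then $\beta>0$, and the equation $M+\Pi(M\odot B)\Pi=\rho\rho^\top$ has a unique solution, which is positive semidefinite with range $H^0$. The matrix*
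$$Z=-\sum_{n\ge1}D^n\,\Pi^\perp(M\odot B)\Pi^\perp D^n$$
*is positive semidefinite with range $\mathcal K\cap(H^0)^\perp$. We have $\Theta_L/L\to M$, $\ \Pi^\perp\Theta_L\Pi^\perp\to Z$, and*
$$\mu_{j+2}(\Theta_L)\to\mu_j(Z)\qquad(1\le j\le N-2).$$
*Thus exactly $\kappa$ eigenvalues stay bounded away from zero, and the condition number is $\Theta(L)$ if and only if $\kappa=N$.*

### 3.3 An Optimally Conditioned Sheaf

Let $G$ be connected, with $N_V\ge2$ and graph Laplacian $\Delta_G$. Given angles $\omega\in\mathbb R^V$, let $\mathcal F_\omega$ have stalks $\mathbb R^2$, with $\mathcal F_{v\trianglelefteq e}$ the rotation by $\omega_v$. This is the constant sheaf written in rotated orthonormal bases. Let $\mathcal U\subseteq\mathbb R^V$ consist of the functions that are constant on the level sets of $\omega$. A partition of $V$ is *almost equitable* if vertices in the same class have equally many neighbors in each other class.

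**Proposition 3.4.** *Suppose $XX^\top\succ0$ and $0\le\omega_v<(\mu_N(XX^\top)/\operatorname{tr}XX^\top)^{1/2}$ for all $v$. Then the network on $\mathcal F_\omega$ is persistent, $h=2$, and*
$$\kappa=2\dim\sum_{n\ge0}\Delta_G^n\,\mathcal U .$$
*Moreover, $m$ is twice the number of classes in the coarsest almost equitable partition refining the level sets of $\omega$. In particular, if the angles are distinct, then $cI\preceq\Theta_L\preceq CL\,I$ for all $L$.*

The table counts the eigenvalues of $\Theta_L$ in four cases.

| Graph and angles | Order $L$ | Order $1$ | Vanishing, but $\ge L^{-p}$ | Exponentially small |
|---|---|---|---|---|
| Any graph, equal angles | $2$ | $0$ | $0$ | $N-2$ |
| Any graph, distinct angles | $2$ | $N-2$ | $0$ | $0$ |
| Path, one endpoint rotated | $2$ | $N-2$ | $0$ | $0$ |
| Six-vertex path, second vertex rotated | $2$ | $8$ | $2$ | $0$ |

## 4 Discussion

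### 4.1 Relationship to Graph Convolutional Networks

If a persistent network has $h=1$, refinement starts and ends with one color. Proposition 3.2 then gives exponential collapse of the kind found by Huang et al. (2022). This covers every persistent network on a connected graph with one-dimensional stalks and nonzero restriction maps, so two is the least stalk dimension for a construction like ours.

At the other extreme, $D=I$ gives a fully connected network, for which the correlation asymptotics $1-9\pi^2/(2L^2)$ are due to Hayou et al. (2019). Proposition 3.1 shows that the same constant bounds every sheaf whose signal survives. For $D=I$ and $N=2$, the matrix $M$ has the known limiting correlation $1/4$ (Xiao et al., 2020).

### 4.2 Oversmoothing

The sheaves $\mathcal F_\omega$ are isometrically isomorphic. They have the same cohomology, holonomy and Laplacian spectrum. For $X=I$, their linear tangent kernels $LD^{2L}$ also have the same spectrum. Nevertheless, their ReLU kernels range from exponentially ill conditioned to optimally conditioned. No isomorphism invariant of a sheaf, including those studied by Dong et al. (2026) and Dönmez et al. (2026), can therefore decide whether its tangent kernel oversmooths. It is well known that element-wise activations do not commute with changes of basis (de Haan et al., 2021). Here an arbitrarily small change has an exponentially large effect.

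Color refinement is familiar as a bound on expressivity, with initial colors taken from the input (Morris et al., 2019). In Proposition 3.2 the initial colors come from the sections. The input $X=I$ already distinguishes every coordinate, yet this does not prevent exponential collapse on the constant sheaf.

### 4.3 Relationship to Diffusion Kernels

Gebhart (2022) asked which further graph kernels arise from tangent kernels. On vectors with zero sum, $-|\varphi_i-\varphi_j|/2$ is the covariance of Brownian motion sampled at the times $\varphi_i$. So $Z$ is a weighted Brownian kernel along the ratio of two sections, summed over diffusions of every length. It is also a controllability Gramian. The gap between $\mathcal K$ and $\mathcal R$ parallels the gap between controllability and its partition bounds in consensus networks (Rahmani et al., 2009).

### 4.4 Scope of the Results

Our limits take the width to infinity first, and then the depth, with the sheaf and input fixed. We do not determine the exponent $p$. We also do not classify the tangent kernels of networks that are not persistent, so the optimality of $\Theta(L)$ is a statement about persistent networks. Finally, $M$ and $Z$ depend on the input only through $\rho$. Good conditioning therefore guarantees fast fitting of labels, and does not by itself guarantee generalization.

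## A Gaussian Estimates

We omit the layer index when it is clear. For $z\sim\mathcal N(0,\Sigma)$, write $\Sigma_{ij}=r_ir_j\cos\theta_{ij}$ with $r_i=\Sigma_{ii}^{1/2}$ and $\theta_{ij}\in[0,\pi]$. For coordinates of positive variance, the arc-cosine formulas (Cho & Saul, 2009) read
$$H=\Sigma+\Gamma,\qquad\Gamma_{ij}=r_ir_j\,g(\theta_{ij}),\qquad\dot H_{ij}=1-\theta_{ij}/\pi,\tag{3}$$
where $g(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. We have $g(\theta)\asymp\theta^3$ on $[0,\pi]$ and $g(\theta)\sim\theta^3/(3\pi)$ at $0$. In particular, $\Gamma$ has nonnegative entries and zero diagonal. Integration in polar coordinates also gives
$$\mathbb E[\sigma(z_i)^2;\,z_j<0]=\frac{r_i^2}{2\pi}(\theta_{ij}-\sin\theta_{ij}\cos\theta_{ij})\asymp r_i^2\theta_{ij}^3.\tag{4}$$

The odd and even parts of $\sigma(z)=(z+|z|)/2$ are orthogonal, so $H\succeq\Sigma/2$. Hence $\Sigma_l\succ0$ for all large $l$.

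**Lemma A.1.** *Suppose that all $r_i>0$ and all $\theta_{ij}\le\theta\le\pi/4$.*

*(a) We have $H\succeq(1-N\theta)\Sigma$ and $\dot H\succeq(1-N\theta)11^\top$.*

*(b) Let $0<\eta\le1$, and suppose $\theta_{ij}\ge\eta$ whenever $i\in A$ and $j\notin A$. Then, with $c$ depending only on $N$,*
$$\dot H\succeq c\eta\,1_A1_A^\top,\qquad H\succeq c\eta^{N+2}I_A\Sigma I_A .$$

*Proof.* Write $z_i=w\cdot x_i$ with $w$ standard Gaussian in $\mathbb R^N$, and fix $v\in\mathbb R^N$.

(a) Let $\Omega$ be the event that all $z_i$ have the same sign. By symmetry,
$$v^\top Hv\ge\mathbb E[(v\cdot z)^2;\Omega],\qquad v^\top\dot Hv\ge(v\cdot1)^2\,\mathbb P(\Omega).$$
The complement of $\Omega$ is covered, up to a null set, by the wedges $\{z_1z_j<0\}$. Each has probability at most $\theta/\pi$. A wedge depends only on the direction of the projection of $w$ onto a plane. That direction is independent of the orthogonal component of $w$ and of the projection's squared length, which has mean $2$. So each wedge contributes at most $(2\theta/\pi)v^\top\Sigma v$ to $\mathbb E(v\cdot z)^2$. Both claims follow.

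(b) Put $e=x_1/\|x_1\|$. Each $x_i$ is a positive multiple of $e-y_i$, with $y_i\perp e$ and $\|y_i\|\le1$. Radial projection from $e+e^\perp$ to the unit sphere does not increase lengths, so $\|y_i-y_j\|\ge\theta_{ij}$. Write $w=\tau e+u$ with $u\perp e$. Then $z_i>0$ exactly when $\tau$ exceeds the threshold $u\cdot y_i$.

Call $u$ *good* if $\|u\|\le C$ and $|u\cdot(y_i-y_j)|\ge c_1\eta$ for all $i\in A$, $j\notin A$. For suitable $C$ and $c_1$, a union bound shows that $u$ is good with probability at least $1/2$.

Fix a good $u$ and sort the thresholds. The set $A$ splits into at most $N$ maximal runs. Immediately before and after each run lies an open $\tau$-interval of length $c_1\eta$ that contains no threshold. These intervals lie in a bounded range. On the $n$th interval the active set $S_n=\{i:z_i>0\}$ is constant, and $1_A=\sum_n\pm1_{S_n}$ with at most $2N$ terms.

Some $n$ therefore has $|v\cdot1_{S_n}|\ge|v\cdot1_A|/(2N)$. Integrating over that interval, and then over good $u$, gives the first inequality.

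Likewise, for some $n$ the vector $\xi=\sum_{i\in S_n}v_ix_i$ satisfies $\|\xi\|\ge\|\sum_{i\in A}v_ix_i\|/(2N)$. Let $\tau_n$ be the midpoint of its interval. On the ball of radius $c_1\eta/4$ about $\tau_ne+u$, the active set is still $S_n$, so $v\cdot\sigma(z)=w\cdot\xi$. The Gaussian density is bounded below on this ball, and the integral of $(w\cdot\xi)^2$ over it is at least $c\eta^{N+2}\|\xi\|^2$. This gives the second inequality. ∎

## B Proof of Proposition 3.1

**Monotone quantities.** Since $\operatorname{tr}H_l=\operatorname{tr}\Sigma_l$,
$$\varepsilon_l:=\operatorname{tr}\Sigma_l-\operatorname{tr}\Sigma_{l+1}=\operatorname{tr}((I-D^2)H_l)\ge(1-\lambda_0^2)\operatorname{tr}(\Pi^\perp H_l).\tag{5}$$
For nonnegative sections $t$ and $t'$,
$$t^\top\Sigma_{l+1}t'-t^\top\Sigma_lt'=t^\top\Gamma_lt'\ge0.\tag{6}$$

**Convergence.** Let $\Phi$ be the continuous map $\Sigma\mapsto H$. By (5), $\Pi^\perp H_l\to0$, so $\Sigma_{l+1}-\Phi(\Sigma_l)\to0$. Hence, for every $n$, each limit point of the bounded sequence $(\Sigma_l)$ is the image of a limit point under $\Phi^n$.

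The map $\Phi$ preserves the diagonal and acts on correlations by $x\mapsto x+g(\arccos x)$. This function is continuous and nondecreasing, and it exceeds $x$ for $x<1$. Its iterates therefore converge uniformly to $1$. So every limit point has the form $\rho\rho^\top$ with $\rho\ge0$, and $\rho\in H^0$ by (5). For two such limit points, (5) gives $\|\rho\|=\|\rho'\|$ and (6) gives $(\rho\cdot\rho')^2=\|\rho\|^4$. Thus $\rho=\rho'$.

Since some $\Sigma_l\succ0$, (6) shows that $t\cdot\rho>0$ for every nonzero nonnegative section $t$. So $\rho\ne0$ exactly when such a section exists, and no such section vanishes on $S=\operatorname{supp}\rho$. By compactness,
$$\|u\|^2\le C(\|\Pi^\perp u\|^2+\|u_S\|^2)\qquad\text{for all }u\ge0.\tag{7}$$

**Part 1.** If $\rho=0$, apply (7) to $u=\sigma(z)$ and take expectations. This gives $\operatorname{tr}\Sigma_l\le C\varepsilon_l$, which is exponential decay.

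**Part 2.** Rescale so that $\|\rho\|=1$, take $l$ large, and define
$$E=\operatorname{tr}\Sigma-\rho^\top\Sigma\rho,\qquad\gamma=\rho^\top\Gamma\rho,\qquad a=\sum_{i,j}\rho_i\rho_jr_ir_j(1-\cos\theta_{ij}).$$
Then $E_l\to0$ and $E_l-E_{l+1}=\varepsilon_l+\gamma_l$. By monotonicity $\rho^\top\Sigma\rho\le1\le\operatorname{tr}\Sigma$, so
$$1-E\le\rho^\top\Sigma\rho\le(\rho\cdot r)^2\le\|r\|^2\le1+E.$$
Also $E=a+\|r\|^2-(\rho\cdot r)^2$, so $a\le E\le a+\|r-\rho\|^2$. We claim that
$$\|r-\rho\|^2\le C(E^2+\varepsilon+\gamma).\tag{8}$$

We first compare $r$ with $y=\Sigma\rho$. We have
$$r_i-y_i=r_i(1-\rho\cdot r)+r_i\sum_{j\in S}\rho_jr_j(1-\cos\theta_{ij}).$$
For $j\in S$, apply (7) to $\sigma(z)$ and integrate over $\{z_j<0\}$. By (4) and (5), for every $i$,
$$r_i^2\theta_{ij}^3\le C\Big(\varepsilon+\sum_{i'\in S}\theta_{i'j}^3\Big)\le C(\varepsilon+\gamma).$$
Since $(1-\cos\theta)^2\le C\theta^3$, we obtain $\|r-y\|^2\le C(E^2+\varepsilon+\gamma)$.

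Next let $t$ be the nonnegative section nearest to $r$. Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. As $r=\sqrt{2\pi}\,\mathbb E\sigma(z)\ge0$, this and Jensen's inequality give
$$\|r-t\|^2\le C\|\Pi^\perp r\|^2\le C\varepsilon.$$

If $t=\rho$, then (8) follows. Otherwise put $c_0=\min_{i\in S}\rho_i$. The vector $t'=\rho+c_0(t-\rho)/\|t-\rho\|$ is a nonnegative section, so (6) gives $t'\cdot y\le t'\cdot\rho$. Since $1-\rho\cdot y\le E$, this yields
$$(t-\rho)\cdot(y-\rho)\le E\,\|t-\rho\|/c_0.$$
Hence $\|t-\rho\|\le\|t-y\|+E/c_0$, and the triangle inequality proves (8).

The weights $\rho_i\rho_jr_ir_j$ have total mass tending to $1$. They are supported on $S\times S$, where the angles tend to $0$. By Jensen's inequality, $\gamma\ge(1-o(1))(2a)^{3/2}/(3\pi)$. Combining this with $E\le a+\|r-\rho\|^2$, (8) and $\varepsilon+\gamma\to0$, we get $2E\le(1+o(1))(3\pi(\varepsilon+\gamma))^{2/3}$. Equivalently,
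$$E_l-E_{l+1}\ge(1-o(1))\frac{(2E_l)^{3/2}}{3\pi}.$$
Unless $E_l$ is eventually zero, $E_l^{-1/2}$ therefore increases by at least $\sqrt2/(3\pi)-o(1)$ per step. In either case $E_l\le(9\pi^2/2+o(1))/l^2$. The numerical rank is at most $1+E/(1-E)$, which proves part 2.

For a persistent network, $a\le E$ also gives
$$\max_{i,j}\theta_{ij}\le C\sqrt{E_l}\le C/l.\tag{9}$$

**Part 3.** We use (11) and (12) below, whose proofs do not rely on this part. The recursion is symmetric under permutations of the $k$ stalk coordinates. So $\rho$ is a positive constant vector, and $\mathcal R=H^0$. In the natural orthonormal basis of $H^0$, the matrix $\Pi\Sigma_l\Pi$ has diagonal entries $u_l$ and off-diagonal entries $u_l(1-x_l)$. Here $u_l$ has a positive limit and $x_l\to0$.

By (12), replacing $\Sigma_l$ with $\Pi\Sigma_l\Pi$ changes all lengths and angles by $O(\lambda^l)$. So (3) gives
$$x_{l+1}=x_l-g(\arccos(1-x_l))+O(\lambda^l).$$
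By (11), $x_l\ge l^{-p}$, so the error term is negligible. Thus $x_l-x_{l+1}\sim(2x_l)^{3/2}/(3\pi)$, and $x_l\sim9\pi^2/(2l^2)$. Up to $O(\lambda^l)$, the eigenvalues of $\Sigma_l$ are $u_l(k-(k-1)x_l)$ once, $u_lx_l$ with multiplicity $k-1$, and zeros. The formula follows. ∎

## C Proof of Proposition 3.2

Normalize $\|\rho\|=1$, take $l$ large, and let $P$ be the orthogonal projection onto $\mathcal R$. It commutes with $D$. By (2) and (5), $\operatorname{tr}\Theta_l\le l\operatorname{tr}\Sigma_1$.

**The top of the spectrum.** Lemma A.1(a), (9) and the Schur product theorem give
$$\rho^\top\Theta_{l+1}\rho\ge\tfrac12+(1-C/l)\,\rho^\top\Theta_l\rho.$$
By induction, $\mu_1(\Theta_l)\ge cl$. By (3) and (9), $\Theta_l\odot\dot H_l=\Theta_l+O(1)$. Hence $\|\Theta_{l+1}\Pi^\perp\|\le\lambda_0\|\Theta_l\Pi^\perp\|+C$, so $\Theta_l\Pi^\perp=O(1)$. The Courant–Fischer theorem gives $\mu_{h+1}(\Theta_l)\le C$.

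**The polynomial lower bound.** By Lemma A.1(a) and (9), $\Sigma_{l+1}\succeq(1-C/l)D\Sigma_lD$. Iterating from a fixed large layer, at which $\Sigma_l\succ0$, yields
$$\Sigma_l\succeq l^{-p}D^{2l}.\tag{10}$$
Let $U$ be the set of vectors $u$ such that $\Sigma_l\succeq l^{-p}uu^\top$ for some $p$ and all large $l$. It is a subspace, because $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$. It contains $H^0$ by (10). Since $\Sigma_{l+1}\succeq D\Sigma_lD/2$, we have $DU\subseteq U$, and invertibility gives $DU=U$.

Let $A$ be a class of the partition defined by $U$, and take $i\in A$ and $j\notin A$. Some $u\in U$ has $\rho_iu_j\neq\rho_ju_i$. Comparing $2\times2$ principal minors in $\Sigma_l\succeq l^{-p}(\rho\rho^\top+uu^\top)$ gives
$$r_i^2r_j^2\sin^2\theta_{ij}\ge l^{-2p}(\rho_iu_j-\rho_ju_i)^2.$$
So $\theta_{ij}\ge l^{-p}$ after increasing $p$. Lemma A.1(b), together with $\rho\in U$, now gives $H_l\succeq l^{-p}\rho_A\rho_A^\top$. Therefore $D\rho_A\in U$, and hence $\rho_A\in U$.

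It follows that $U$ is spanned by the $\rho_A$, so it is closed under $\sigma$. Thus $U\supseteq\mathcal R$, and
$$\Theta_l\succeq\Sigma_l\succeq l^{-p}P.\tag{11}$$

**The exponential upper bound.** From now on the classes are those of $\mathcal R$. For $T\succeq0$, set
$$e(T)=\operatorname{tr}((I-P)T)=\operatorname{tr}T-\sum_A\frac{\rho_A^\top T\rho_A}{\|\rho_A\|^2}.$$
Then $e(DTD)\le\lambda^2e(T)$, and $e(H_l)\le e(\Sigma_l)$ by (3). As in the argument of Oono & Suzuki (2020), this gives
$$e(\Sigma_l)\le C\lambda^{2l}.\tag{12}$$
If $i$ and $j$ share a class, the functional $z_i/\rho_i-z_j/\rho_j$ vanishes on $\mathcal R$. Its variance is then $O(\lambda^{2l})$, so $\theta_{ij}=O(\lambda^l)$. Since $e$ involves only entries within classes,
$$e(\Theta_l\odot\dot H_l)\le e(\Theta_l)+Cl\lambda^l,\qquad e(\Theta_{l+1})\le\lambda^2e(\Theta_l)+Cl\lambda^l.$$
Summing, $\mu_{m+1}(\Theta_L)\le e(\Theta_L)\le CL\lambda^L$.

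**The exponential lower bound.** Let $u\perp\mathcal R$ be a unit eigenvector of $D$ with eigenvalue $\pm\lambda$. Since $u\notin\mathcal R$, some $i,j$ in a common class $A_0$ have $\rho_iu_j\ne\rho_ju_i$. By (10), $\Sigma_l\succeq l^{-p}(\rho\rho^\top+\lambda^{2l}uu^\top)$. Comparing minors as before gives $\theta_{ij}\ge l^{-p}\lambda^l$.

Put $\eta=\theta_{ij}/N$, and let $A$ consist of the coordinates reachable from $i$ by steps of angle less than $\eta$. The triangle inequality gives $j\notin A$. Also $A\subseteq A_0$, because $\eta$ is exponentially small while, by (11), angles between different classes are at least $l^{-p}$. So $\rho_A\notin\mathcal R$, and hence $D\rho_A\notin\mathcal R$. By Lemma A.1(b), (11) and the Schur product theorem,
$$\Theta_{l+1}\succeq\Sigma_{l+1}+D(\Sigma_l\odot\dot H_l)D\succeq l^{-p}\lambda^l\,(P+D\rho_A\rho_A^\top D).$$
The matrix in parentheses has rank $m+1$ and takes finitely many values as $l$ varies. Its $(m+1)$st eigenvalue is therefore bounded below. ∎

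## D Proof of Proposition 3.3

**The angles.** Let $q_l=\psi^\top\Sigma_l\psi$ and $\nu_l=\operatorname{tr}(\Pi^\perp\Sigma_l)$, so that $E_l=q_l+\nu_l$. By (9), $\Gamma_l=O(E_l^{3/2})$. With Lemma A.1(a), this gives
$$\nu_{l+1}\le\lambda_0^2\nu_l+CE_l^{3/2},\qquad q_{l+1}\ge(1-o(1))q_l>0.$$
Hence $\nu_{l+1}/q_{l+1}\le(\lambda_0^2+o(1))\,\nu_l/q_l+o(1)$, so $\nu_l=o(q_l)$. Then $q_{l+1}=q_l+O(q_l^{3/2})$, so $q_l^{-1/2}$ has bounded increments. Since also $q_l\le E_l\le C/l^2$, we get $q_l\asymp l^{-2}$.

The covariance $\psi^\top\Sigma_l\rho$ tends to $0$ with increments $O(l^{-3})$, so it is $O(l^{-2})$. The correlation between $\rho\cdot z$ and $\psi\cdot z$ therefore tends to $0$. In the decomposition
$$z_i/\rho_i=\rho\cdot z+\varphi_i\,(\psi\cdot z)+(\Pi^\perp z)_i/\rho_i,$$
the first term has variance tending to $1$ and the last has variance $o(q_l)$. It follows that $\theta_{ij}=(|\varphi_i-\varphi_j|+o(1))\sqrt{q_l}$. By (3),
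$$q_{l+1}-q_l=\psi^\top\Gamma_l\psi=-\Big(\frac\beta{3\pi}+o(1)\Big)q_l^{3/2}.$$
Thus $q_l^{-1/2}/l\to\beta/(6\pi)$, and $q_l\asymp l^{-2}$ forces $\beta>0$. We conclude that $\dot H_l=11^\top-(B+o(1))/l$, and (2) becomes
$$\Theta_{l+1}=D\Theta_lD+\rho\rho^\top-D\big((\Theta_l/l)\odot B\big)D+o(1).\tag{13}$$

**The limits.** Let $M_l=\Pi\Theta_l\Pi/l$. Appendix C showed that $\Theta_l\Pi^\perp=O(1)$, so $\Theta_l/l=M_l+o(1)$. On matrices with $T=\Pi T\Pi$, consider the operator $\mathcal B(T)=\Pi(T\odot B)\Pi$. It is self-adjoint and positive semidefinite for the Frobenius inner product, because $B$ has nonnegative entries. So $M=(I+\mathcal B)^{-1}(\rho\rho^\top)$ is the unique solution of the stated equation. By (13),
$$(l+1)(M_{l+1}-M)=(lI-\mathcal B)(M_l-M)+o(1).$$
For large $l$ we have $\|lI-\mathcal B\|\le l$. So $l\|M_l-M\|_F$ increases by at most $o(1)$ per step, and $M_l\to M$. In particular $M\succeq0$.

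Put $Y=-\Pi^\perp(M\odot B)\Pi^\perp$ and $Z_l=\Pi^\perp\Theta_l\Pi^\perp$. Then (13) gives $Z_{l+1}=D(Z_l+Y)D+o(1)$. Since $\lambda_0<1$, we obtain $Z_l\to Z$.

**The ranges.** For any $v$ whose entries sum to zero,
$$-v^\top Bv=\frac{12}\beta\int_{\mathbb R}\Big(\sum_{i:\,\varphi_i>x}v_i\Big)^2dx.\tag{14}$$
This follows by writing $|\varphi_i-\varphi_j|=\int(1_{\varphi_i>x}-1_{\varphi_j>x})^2dx$. The right side vanishes exactly when $v$ sums to zero on each level set of $\varphi$. These level sets are the initial color classes.

Clearly $M\ne0$. Suppose $M=ss^\top$, and let $t$ be a unit section orthogonal to $s$. The equation for $M$ gives
$$0=t^\top Mt=(t\cdot\rho)^2-(t\odot s)^\top B(t\odot s).$$
By (14), both terms vanish. So $t=\pm\psi$, and $t\odot s$ is a nonzero multiple of $(\rho_i^2\varphi_i)_i$. This vector has nonzero sum on any level set where $\varphi\neq0$, a contradiction. Hence $M=ss^\top+s's'^\top$ for some basis $s,s'$ of $H^0$.

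For $v\perp H^0$, apply (14) to $v\odot s$ and $v\odot s'$. This shows that $v^\top Yv\ge0$, with equality exactly when $v\perp\mathcal R_0$. Consequently $v^\top Zv\ge0$, with equality exactly when $v\perp D\mathcal K=\mathcal K$.

**The eigenvalues.** The mixed part $\Pi\Theta_L\Pi^\perp+\Pi^\perp\Theta_L\Pi$ is bounded, so it lies between $\pm C(L^{1/2}\Pi+L^{-1/2}\Pi^\perp)$. Thus $\Theta_L$ lies between two block diagonal matrices with blocks $LM+o(L)$ and $Z+o(1)$. The eigenvalue limits follow. ∎

## E Proof of Proposition 3.4

Let $O$ be the block diagonal matrix of the rotations, and let $Q=I-\alpha\Delta_G$. Then $D=O^\top(Q\otimes I_2)O$. The unit sections are
$$s(\chi)_v=N_V^{-1/2}\big(\cos(\chi-\omega_v),\ \sin(\chi-\omega_v)\big),$$
so $h=2$. Let $\omega_*$ be the stated bound on the angles, and note that $\omega_*\le N^{-1/2}\le1/2$.

**Persistence.** The section $s(\chi)$ is nonnegative exactly for $\chi\in[\max\omega,\ \pi/2+\min\omega]$ modulo $2\pi$. It is positive in the interior of this interval. The two endpoint sections have inner product $\sin(\max\omega-\min\omega)<\omega_*$.

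By (5) and (6), $\|\rho\|^2\le\operatorname{tr}XX^\top$, while each endpoint section $t$ satisfies $(t\cdot\rho)^2\ge t^\top\Sigma_1t\ge\mu_N(XX^\top)$. So $t\cdot\rho/\|\rho\|\ge\omega_*$ for both endpoints. Hence $\rho$ is a multiple of neither, and $\rho>0$.

**The space $\mathcal K$.** If $\rho$ is a multiple of $s(\chi)$, then up to an overall sign the two values of $\varphi$ at $v$ are $-\tan(\chi-\omega_v)<0$ and $\cot(\chi-\omega_v)>0$. Each is strictly monotone in $\omega_v$, so $\mathcal R_0=\mathcal U\otimes\mathbb R^2$. This space is preserved by $O$. Therefore
$$\mathcal K=O^\top\Big(\big(\textstyle\sum_nQ^n\mathcal U\big)\otimes\mathbb R^2\Big),$$
which gives the formula for $\kappa$.

**The space $\mathcal R$.** A partition is almost equitable exactly when the functions constant on its classes form a $Q$-invariant space $\mathcal W$. If such a partition refines the level sets of $\omega$, then $\mathcal W\otimes\mathbb R^2$ contains $H^0$ and is preserved by $\sigma$, $O$, $O^\top$ and $Q\otimes I_2$. So it contains $\mathcal R$.

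Conversely, $\mathcal R$ refines the initial colors, on which $\rho$ is constant. So it has the form $(\mathcal W_1\otimes e_1)+(\mathcal W_2\otimes e_2)$, where each $\mathcal W_b$ comes from a partition refining the level sets of $\omega$. Let $A$ be a class of $\mathcal W_b$, with angle $\omega_A$. The $b$th component of $D(1_A\otimes e_b)$ is the function
$$v\mapsto\cos(\omega_v-\omega_A)\,(Q1_A)_v,$$
and it lies in $\mathcal W_b$. The cosine is positive and constant on classes, so $Q1_A\in\mathcal W_b$. Both partitions are thus almost equitable. By the previous paragraph, both equal the coarsest one, which gives the formula for $m$.

**The examples.** Equal angles give $m=2$. Distinct angles give $\kappa=N$, so Propositions 3.2 and 3.3 yield $cI\preceq\Theta_L\preceq CL\,I$ for large $L$. This extends to all $L$, since $\Theta_L\succeq\Sigma_L\succ0$.

On a path, the vectors $\Delta_G^n1_{\{1\}}$ for $0\le n<N_V$ form a triangular basis. Rotating one endpoint therefore gives $\kappa=N$.

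The six-vertex path has simple Laplacian spectrum, with eigenvectors $v\mapsto\cos(\pi j(v-\frac12)/6)$ for $0\le j\le5$. Only the one with $j=2$ vanishes at $v=2$, so rotating that vertex gives $\kappa=10$. Refinement first produces $\{2\},\{1,3\},\{4,5,6\}$, then isolates $1$, $3$ and $4$, and finally separates $5$ from $6$. Hence $m=12$. ∎
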